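# A SHORT PROOF OF THE CONSISTENCY OF POSTERIOR MIXTURES

Claude

*Autonomous unpublished manuscript*

Let independent observations be modelled by a mixture $P_\omega=\int P_\theta\,d\omega$, and let $\hat\omega$ be the posterior mean of $\omega$ under a hyperprior. Datta (1991) proved that $P_{\hat\omega}$ is $L_1$ consistent for the average distribution of the observations, uniformly in the unobserved states. He assumed a compact state space, a hyperprior with full support, densities continuous in the state and uniformly integrable envelopes for the log likelihood ratios. He also gave an i.i.d. version for hyperpriors with compact support, under analogous conditions on the mixtures. We give a short proof of both theorems under the same assumptions. The posterior $L_1$ risk is bounded in terms of the maximum of the posterior density, and that maximum is bounded pathwise by a modulus of continuity. The proof uses no tests and no law of large numbers.

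## 1. Introduction.

In the compound and empirical Bayes problems [Robbins (1951, 1956)], independent observations $X_\alpha\sim P_{\theta_\alpha}$ are available while the states $\theta_\alpha$ are not. The states are fixed in the first problem and are drawn from an unknown distribution in the second. In either case a Bayesian may treat the $X$'s as a sample from $P_\omega$, give $\omega$ a hyperprior $\Lambda$ and use the posterior mean $\hat\omega$. The question is whether $P_{\hat\omega}$ approaches the average distribution of the $X$'s.

Datta (1991) showed that it does, under the compactness, continuity and integrability conditions recalled in Section 3. His proof takes six lemmas. It rests on a uniform $L_1$ law of large numbers for random continuous functions, for whose proof he refers to his dissertation, and on a semicontinuity argument for the prior mass of Kullback–Leibler neighborhoods.

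Other methods are now available. For i.i.d. data from a fixed distribution, the theorem of Schwartz (1965) combines exponentially consistent tests with a lower bound on the marginal likelihood. Walker and Hjort (2001) avoided tests by splitting the likelihood ratio into two square roots and bounding one of them by its maximum; see also Bariletto and Walker (2026). Their method still needs the lower bound on the marginal likelihood. It also needs the maximized likelihood ratio to grow subexponentially, which one would ordinarily check by a uniform law of large numbers. For particular families, posterior contraction rates have been obtained by Ignatiadis and Kankanala (2026) in the Gaussian compound problem and by Cannella, Teh, Han and Polyanskiy (2026) in the Poisson empirical Bayes problem.

The argument of Walker and Hjort is the closest to ours. We apply their splitting to the *normalized* posterior density $\pi_n$. If $L_n$ is the likelihood and $P_\nu$ is the average distribution of the data, then
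$$
\pi_n(\omega)=\sqrt{\pi_n(\omega)\pi_n(\nu)}\,\sqrt{\frac{L_n(\omega)}{L_n(\nu)}}\le(\max\pi_n)\sqrt{\frac{L_n(\omega)}{L_n(\nu)}}. \tag{1.1}
$$
Their two requirements are thus replaced by a single bound on $\max\pi_n$. That bound is deterministic: a density that varies slowly cannot be large at the center of a ball of substantial prior mass. Only first moments remain to be computed, so the compound case and the uniformity need no separate probabilistic argument.

The other ingredients are also borrowed. Passing from an exponential moment to a posterior risk by Jensen's inequality follows Zhang (2006). Reducing nonidentically distributed observations to their average distribution inside a product is a device of compound decision theory [see Jiang and Zhang (2009)]. Moduli of continuity of log densities go back to Wald (1949) and Walker (1969). Comparing an integrated likelihood with its maximum is standard in universal prediction [Cover (1991), Blum and Kalai (1999)]. Our contribution is the combination, which removes the limit theorems from the proof.

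Section 2 fixes the notation and Section 3 states the theorems. Sections 4 and 5 record two by-products. The complete proof is in Section 6, which does not depend on Sections 4 and 5.

## 2. The Bayes model and the sampling models.

Let $\Theta$ be a separable metric space. For $\theta\in\Theta$, let $P_\theta$ have density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$, with $p_\theta(x)$ jointly measurable. Let $\Omega$ be the set of Borel probabilities on $\Theta$, and let $d$ metrize weak convergence on it. The space $\Omega$ is separable, and it is compact if $\Theta$ is [Parthasarathy (1967), Theorems II.6.2 and II.6.4]. Write
$$
p_\omega=\int p_\theta\,d\omega,\qquad P_\omega=\int P_\theta\,d\omega,\qquad \|P_\omega-P_\nu\|=\int|p_\omega-p_\nu|\,d\mu .
$$

Let $\Lambda$ be a probability on $\Omega$ with support $S$. Thus $\Lambda(S)=1$, and every ball centered in $S$ has positive mass. Put
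$$
L_n(\omega)=\prod_{\alpha=1}^n p_\omega(X_\alpha),\qquad \pi_n(\omega)=\frac{L_n(\omega)}{\int L_n\,d\Lambda},\qquad \omega\in S.
$$
The posterior is $d\hat\Lambda=\pi_n\,d\Lambda$, and its mean is $\hat\omega=\int\omega\,d\hat\Lambda(\omega)$. Since $p_{\hat\omega}=\int p_\omega\,d\hat\Lambda(\omega)$, Jensen's inequality gives
$$
\|P_{\hat\omega}-P_\nu\|^2\le\int\|P_\omega-P_\nu\|^2\,d\hat\Lambda(\omega). \tag{2.1}
$$

We evaluate $\hat\omega$ under two sampling models.

(i) *Compound model.* The vector $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is fixed, and the $X_\alpha\sim P_{\theta_\alpha}$ are independent. Expectation is denoted by $E_{\boldsymbol\theta}$, and $G_n=n^{-1}\sum_\alpha\delta_{\theta_\alpha}$.

(ii) *Empirical Bayes model.* The $X_\alpha$ are i.i.d. $P_\nu$. Expectation is denoted by $E_\nu$.

All that we use about either model is the following property, with $\nu=G_n$ in case (i):
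$$
X_1,\dots,X_n\text{ are independent and }\ \frac1n\sum_{\alpha=1}^nEf(X_\alpha)=\int f\,dP_\nu\ \text{ for all measurable }f\ge0. \tag{2.2}
$$

## 3. Consistency of the posterior mixture.

Define the envelopes
$$
h^*_\theta=\sup_{\theta'\in\Theta}\Big|\log\frac{p_{\theta'}}{p_\theta}\Big|,\qquad h^*_\nu=\sup_{\omega\in S}\Big|\log\frac{p_\omega}{p_\nu}\Big|
$$
on $\{p_\theta>0\}$ and $\{p_\nu>0\}$, respectively, with $\log0=-\infty$. They are two-sided, as in the proofs of Lemmas 6.3–6.6 of Datta (1991). We keep his labels for the assumptions.

**A1.** For every $x$, the map $\theta\mapsto p_\theta(x)$ is a continuous real function on $\Theta$.

**A1′.** For every $x$, the map $\omega\mapsto p_\omega(x)$ is a continuous real function on $S$.

**A2.** $\sup_{\theta\in\Theta}\int(h^*_\theta-M)_+\,dP_\theta\to0$ as $M\to\infty$.

**A2′.** $\sup_{\nu\in S}\int(h^*_\nu-M)_+\,dP_\nu\to0$ as $M\to\infty$.

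**A2″.** $\int h^*_\nu\,dP_\nu<\infty$ for every $\nu\in S$.

The following are the main results of Datta (1991), with his numbering.

**THEOREM 3.1.** *Let $\Theta$ be compact, let $S=\Omega$, and assume A1 and A2. Then*
$$
\sup_{\boldsymbol\theta\in\Theta^n}E_{\boldsymbol\theta}\|P_{\hat\omega}-P_{G_n}\|\to0\qquad\text{as }n\to\infty .
$$

**COROLLARY 3.1.** *With the same assumptions, $E_\nu\|P_{\hat\omega}-P_\nu\|\to0$ uniformly in $\nu\in\Omega$.*

**THEOREM 3.2.** *Let $S$ be compact and assume A1′.*

(a) *Under A2″, $E_\nu\|P_{\hat\omega}-P_\nu\|\to0$ for every $\nu\in S$.*

(b) *Under A2′, this convergence is uniform in $\nu\in S$.*

**REMARK 3.1.** All three statements follow from one finite-sample inequality, (6.3) below. It bounds the expectation of the right side of (2.1), so it gives concentration of the whole posterior as well as of its mean.

## 4. Applications.

Datta's applications to the estimation of a mixing distribution and to the asymptotic optimality of Bayes empirical Bayes rules are deduced from Theorem 3.2, and those deductions need no change. Because our bounds are pathwise, they also give almost sure convergence. This could be obtained from Schwartz's theorem as well.

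**THEOREM 4.1.** *Let $S$ be compact, assume A1′ and A2″, and let $X_1,X_2,\dots$ be i.i.d. $P_\nu$ with $\nu\in S$. Then $\|P_{\hat\omega}-P_\nu\|\to0$ a.s. If also $S=\Omega$ and $\omega\mapsto P_\omega$ is one-to-one, then $\hat\omega\to\nu$ weakly a.s.*

**PROOF.** We use the notation of Section 6. Since $EZ_n\le1$, Markov's inequality and the Borel–Cantelli lemma give $Z_n\le n^2$ eventually, a.s. By (2.1), (6.2), Lemma 6.2 and the strong law,
$$
\limsup_n\|P_{\hat\omega}-P_\nu\|^2\le8\int m_r\,dP_\nu\quad\text{a.s.}
$$
Let $r\downarrow0$ along a sequence and apply Lemma 6.3 with $T=\{\nu\}$. For the last assertion, $\omega\mapsto P_\omega$ is continuous by A1′ and Scheffé's theorem. A continuous injection of a compact space into a metric space has a continuous inverse on its range. □

## 5. Examples.

Section 5 of Datta (1991) verifies A1 and A2 for classes of location and exponential families with compact parameter sets. We add an example in which A2 can be dropped.

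**EXAMPLE 5.1** (Finite $\Theta$). Let $\Theta=\{1,\dots,k\}$ and $S=\Omega$, with arbitrary real-valued densities $p_1,\dots,p_k$. Take $d(\omega,\omega')=\max_j|\omega_j-\omega'_j|$. For $\omega\in\Omega$ and $0<\varepsilon<1$, we have $L_n\ge(1-\varepsilon)^nL_n(\omega)$ on the set $K=(1-\varepsilon)\omega+\varepsilon\Omega$. This set contains a ball of $\Omega$ of radius $\varepsilon/k$. Hence, in the notation of Section 6,
$$
n^{-1}\log C_n\le-\log(1-\varepsilon)+n^{-1}\log(1/\lambda_{\varepsilon/k}).
$$
By Lemma 6.1, the conclusions of Theorem 3.1 and Corollary 3.1 hold even when the $P_j$ are not mutually absolutely continuous. For earlier work on this case, see Gilliland, Boyer and Tsao (1982) and Datta's Remark 3.2.

If $\Lambda$ is uniform on the simplex, then $\Lambda(K)=\varepsilon^{k-1}$. The choice $\varepsilon=1/(n+1)$ gives $C_n\le e(n+1)^{k-1}$, as in Blum and Kalai (1999). Therefore, for all $n$ and $\boldsymbol\theta$,
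$$
E_{\boldsymbol\theta}\|P_{\hat\omega}-P_{G_n}\|^2\le\frac{8\{1+(k-1)\log(n+1)\}}{n}.
$$

## 6. Proofs.

In the three lemmas, $S$ is compact and A1′ holds. By continuity, the suprema defining our functions of $x$ can be taken over countable dense sets, so these functions are measurable.

Suppose (2.2) holds with $\nu\in S$. Since $P_\nu(p_\nu=0)=0$, we have $L_n(\nu)>0$ a.s. Since $L_n$ is continuous on $S$, it follows that $0<\int L_n\,d\Lambda<\infty$ a.s. Thus $\pi_n$ is well defined, and
$$
C_n=\max_{\omega\in S}\pi_n(\omega)\in[1,\infty).
$$

**LEMMA 6.1.** *If (2.2) holds with $\nu\in S$, then*
$$
E\int\|P_\omega-P_\nu\|^2\,d\hat\Lambda(\omega)\le\frac8n\,E\log C_n .
$$

**PROOF.** Write $D(\omega)=\|P_\omega-P_\nu\|^2/8$ and $\rho=\int\sqrt{p_\omega p_\nu}\,d\mu$. The Cauchy–Schwarz inequality, applied to $|\sqrt{p_\omega}-\sqrt{p_\nu}|\,(\sqrt{p_\omega}+\sqrt{p_\nu})$, gives $\|P_\omega-P_\nu\|^2\le4(1-\rho^2)$. Hence $\rho\le\sqrt{1-2D(\omega)}\le e^{-D(\omega)}$. By (2.2) and the inequality of arithmetic and geometric means,
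$$
E\sqrt{\frac{L_n(\omega)}{L_n(\nu)}}=\prod_{\alpha=1}^nE\sqrt{\frac{p_\omega}{p_\nu}(X_\alpha)}\le\rho^n\le e^{-nD(\omega)}. \tag{6.1}
$$
So, by Tonelli's theorem,
$$
Z_n=\int e^{nD(\omega)}\sqrt{L_n(\omega)/L_n(\nu)}\,d\Lambda(\omega)
$$
satisfies $EZ_n\le1$. Now $\pi_n(\omega)\le C_n\sqrt{L_n(\omega)/L_n(\nu)}$ by (1.1), and Jensen's inequality gives
$$
n\int D\,d\hat\Lambda\le\log\int e^{nD}\pi_n\,d\Lambda\le\log C_n+\log Z_n. \tag{6.2}
$$
Bound $\log Z_n$ by $Z_n-1$ and take expectations. □

For $r>0$, let $B(\omega,r)=\{\omega'\in S:d(\omega,\omega')<r\}$ and define
$$
\lambda_r=\inf_{\omega\in S}\Lambda(B(\omega,r)),\qquad m_r(x)=\sup_{\omega\in S,\ \omega'\in B(\omega,r)}\big|\log p_\omega(x)-\log p_{\omega'}(x)\big|.
$$
Set $m_r(x)=\infty$ if $p_\omega(x)=0$ for some $\omega\in S$.

**LEMMA 6.2.** *For every $r>0$, we have $\lambda_r>0$ and*
$$
\log C_n\le\sum_{\alpha=1}^nm_r(X_\alpha)+\log(1/\lambda_r).
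$$

**PROOF.** Cover $S$ by finitely many balls of radius $r/2$ centered in $S$. Each has positive mass, and every $B(\omega,r)$ contains one of them, so $\lambda_r>0$. On $B(\omega,r)$ we have $\pi_n\ge\pi_n(\omega)\exp\{-\sum_\alpha m_r(X_\alpha)\}$. Integrating over this ball gives $1\ge\lambda_r\,\pi_n(\omega)\exp\{-\sum_\alpha m_r(X_\alpha)\}$ for every $\omega\in S$. □

**LEMMA 6.3.** *Let $T$ be a nonempty subset of $S$ such that*
$$
u(M)=\sup_{\nu\in T}\int(h^*_\nu-M)_+\,dP_\nu\to0\qquad\text{as }M\to\infty.
$$
*Then $\sup_{\nu\in T}\int m_r\,dP_\nu\to0$ as $r\downarrow0$.*

**PROOF.** Let $\nu\in T$, so that $h^*_\nu$ is $P_\nu$-integrable. For $P_\nu$-almost every $x$, the function $\omega\mapsto\log p_\omega(x)$ is then finite and continuous on the compact set $S$, hence uniformly continuous. At such $x$ we have $m_r\downarrow0$ and $m_r\le2h^*_\nu$. By dominated convergence, $\int m_r\,dP_\nu\to0$.

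For the uniformity, fix $\sigma\in T$. Where $h^*_\nu\le2M$, we have $p_\nu\le e^{2M}p_\sigma$. Where $h^*_\nu>2M$, we have $m_r\le2h^*_\nu\le4(h^*_\nu-M)$. Therefore, for all $\nu\in T$,
$$
\int m_r\,dP_\nu\le e^{2M}\int m_r\,dP_\sigma+4u(M).
$$
Let $r\downarrow0$ and then $M\to\infty$. □

Whenever (2.2) holds with $\nu\in S$, inequality (2.1) and Lemmas 6.1 and 6.2 give, for all $n$ and $r$,
$$
\big(E\|P_{\hat\omega}-P_\nu\|\big)^2\le E\int\|P_\omega-P_\nu\|^2\,d\hat\Lambda(\omega)\le8\int m_r\,dP_\nu+\frac8n\log\frac1{\lambda_r}. \tag{6.3}
$$

**PROOF OF THEOREM 3.1 AND COROLLARY 3.1.** Here $S=\Omega$ is compact. By A1, $\theta\mapsto p_\theta(x)$ is bounded and continuous, so A1′ holds by the definition of weak convergence. Each $p_\omega(x)$ lies between the minimum and the maximum of $p_\theta(x)$ over $\Theta$, so $h^*_{\delta_\theta}=h^*_\theta$. Thus A2 is the hypothesis of Lemma 6.3 for $T=\{\delta_\theta:\theta\in\Theta\}$. Since each $P_\nu$ is an average of the $P_\theta$,
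$$
\sup_{\nu\in\Omega}\int m_r\,dP_\nu\le\sup_{\theta\in\Theta}\int m_r\,dP_\theta\to0\qquad\text{as }r\downarrow0.
$$
Apply (6.3), in model (i) with $\nu=G_n$ for the theorem and in model (ii) for the corollary. Take the supremum over $\boldsymbol\theta$ or $\nu$, let $n\to\infty$, and then let $r\downarrow0$. □

**PROOF OF THEOREM 3.2.** The hypothesis of Lemma 6.3 holds for $T=\{\nu\}$ under A2″, and for $T=S$ under A2′. Apply (6.3) in model (ii), take the supremum over $T$, let $n\to\infty$, and then let $r\downarrow0$. □
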